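# The Price of an Unknown Link in Robustly Learning Single-Index Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether not knowing the link function makes agnostic learning of Single-Index Models computationally harder. With a known link, a margin condition and mild concentration suffice for a constant factor approximation to the optimal $L_2^2$ loss in polynomial time. We show that this fails for unknown links, and we determine the cost. Under the margin condition and sub-exponential tails, the complexity of constant factor proper learning is $\exp(\tilde\Theta(\log^2(1/\epsilon)))$, up to a polynomial in the dimension. For tails $e^{-r^\theta}$, the exponent $2$ becomes $2/\theta$. With $q$ bounded moments, the complexity is $\exp(\epsilon^{-\Theta(1/q)})$. These lower bounds assume the randomized Exponential Time Hypothesis. In the last case we also rule out efficient improper statistical query learners unconditionally. The algorithm rests on a structural result: the labels determine the target vector outside a small subspace that can be computed spectrally.

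## 1 Introduction

A Single-Index Model (SIM) predicts a label by $u(w\cdot x)$, where both the vector $w$ and the link $u$ must be learned. For monotone Lipschitz links and zero-mean noise, the unknown link costs only a polynomial factor [KS09, KKKS11]. This paper concerns its cost when the labels are arbitrary.

Let $\mathcal D$ be a distribution on $\mathbb R^d\times\mathbb R$ with $\mathbf E[y^2]<\infty$, and write $\mathcal L(w;u)=\mathbf E[(u(w\cdot x)-y)^2]$.

**Problem 1.1 (Robustly Learning SIMs).** Fix a class $\mathcal U$ of links, and let $\mathrm{OPT}$ be the minimum of $\mathcal L(w;u)$ over $\|w\|\le W$ and $u\in\mathcal U$. A *$C$-approximate learner* receives $\epsilon$, $W$ and samples from $\mathcal D$. With probability at least $2/3$, it returns a hypothesis of loss at most $C\cdot\mathrm{OPT}+\epsilon$. It is *proper* if the hypothesis is $\hat u(\hat w\cdot x)$ with $\hat u\in\mathcal U$.

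Constant $C$ requires distributional assumptions even when the link is known [DKMR22]. In that case, Wang, Zarifis, Diakonikolas and Diakonikolas [WZDD23] showed that very little is needed. A margin condition and tails $O(r^{-5})$ suffice, so the data may be discrete or heavy-tailed.

Zarifis, Wang, Diakonikolas and Diakonikolas [ZWDD24] gave the first efficient constant factor learner for an unknown link. They use the same class of links as [WZDD23], but they require pointwise upper and lower bounds on the density of every two-dimensional marginal. Later work treats more general monotone links under Gaussian marginals [WZDD25], and multi-index models under Gaussian or log-concave marginals [DIKZ25, DKM26]. Without density assumptions, [GGKS23] obtains error $O(W\sqrt{\mathrm{OPT}})+\epsilon$ for bounded labels. The gap between the assumptions of [WZDD23] and [ZWDD24] suggests a question:

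> *On distributions for which every known link is efficiently learnable, what does it cost not to know the link?*

*We show that the cost is superpolynomial in $1/\epsilon$, and we determine it as a function of the tails.* To our knowledge, this is the first superpolynomial separation between the two versions of Problem 1.1.

### 1.1 Overview of Results

**Distributional Assumptions.** Write $K_q=\sup_{\|v\|=1}(\mathbf E|v\cdot x|^q)^{1/q}$. We use the margin condition of [WZDD23], with a slightly weaker concentration assumption.

**Definition 1.2 (Admissible Distributions).** Let $K\ge1$ and $\gamma,\lambda\in(0,1]$. We call $\mathcal D$ *$(K,\gamma,\lambda)$-admissible* if $K_4\le K$ and some optimal pair $(w^*,u^*)$ satisfies
$$\mathbf E\big[xx^\top\mathbf 1\{w^*\cdot x\ge\gamma\|w^*\|\}\big]\succeq\lambda I.\tag{1}$$
It has *tails of order $\theta$* if $K_q=O(q^{1/\theta})$ for all $q\ge2$.

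Order $2$ means sub-Gaussian and order $1$ means sub-exponential. The distributions of [ZWDD24] are admissible, with tails of order $1$.

**Unbounded Activations.** The links are those of [DKTZ22, WZDD23, ZWDD24].

**Definition 1.3.** For $0<a\le b$, the class $\mathcal U=\mathcal U_{(a,b)}$ consists of the non-decreasing $b$-Lipschitz functions with $u(0)=0$ and $u(z)-u(z')\ge a(z-z')$ for $z\ge z'\ge0$.

**Theorem 1.4 (Main Result, Informal).** *Fix $0<a<b$. For admissible distributions with constant parameters and $W=O(1)$, the time needed for constant factor proper learning is as follows, up to $\mathrm{poly}(d/\epsilon)$. The lower bounds hold for every constant $C$, assuming the randomized Exponential Time Hypothesis (ETH).*

| Concentration | Known link [WZDD23] | Unknown link |
|---|---|---|
| Sub-Gaussian | polynomial | at most $(1/\epsilon)^{O(\log\log(1/\epsilon))}$ |
| Sub-exponential | polynomial | $\exp(\tilde\Theta(\log^{2}(1/\epsilon)))$ |
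| Order $\theta\in(0,2)$ | polynomial | $\exp(\tilde\Theta(\log^{2/\theta}(1/\epsilon)))$ |
| $q\ge5$ bounded moments | polynomial | $\exp(\epsilon^{-\Theta(1/q)})$ |

*In the last row there is also no efficient statistical query (SQ) learner, proper or not.*

Theorems 4.4 and 5.1 give the precise statements. One algorithm attains all the upper bounds without being told the tails. It uses polynomially many samples, so the separation is purely computational.

### 1.2 Technical Overview

The analysis in [ZWDD24] is based on *alignment sharpness*. At the best-fit link, the gradient of a surrogate loss correlates with $w-w^*$ in proportion to the squared component of $w^*$ orthogonal to $w$. This can fail on distributions that closely resemble a Gaussian.

**Example 1.5.** Let $x$ be uniform on $M\gg d$ points drawn from $\mathcal N(0,I)$, and let $y=cx_1$ with $a<c<b$. With high probability the first coordinates are at least $M^{-3}$ apart. Hence, for every unit $v\in\mathbb R^{d-1}$, the vector $w=(1,M^{-4}v)$ fits the labels exactly after a slight change to the link. The surrogate gradient vanishes at all these misaligned vectors.

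Here the link absorbs the error in $w$, so the labels say nothing about $v$. We can therefore place a hard classification problem about $v$ on the negative half-line, where links may be flat. The accuracy needed is $\epsilon=M^{-O(1)}$. The $M$ points have tails of order $\theta$ once $\log M\gtrsim d^{\theta/2}$, so the hidden problem can have $\log^{2/\theta}(1/\epsilon)$ variables.

Our structural result shows that no more variables can be hidden. Round the labels to $\mathrm{poly}(1/\epsilon)$ values. On examples with large labels, $w^*\cdot x$ is nearly a function of the label. On the other hand, a label with so few values can explain the variance of only $O(\log^{2/\theta}(1/\epsilon))$ directions. These directions form a subspace within distance $O(\sqrt{\mathrm{OPT}+\epsilon})$ of $w^*$.

It remains to fit a SIM in a subspace of dimension $n$. A net costs $(1/\epsilon)^{O(n)}$, which gives the wrong exponent. We instead give an approximation scheme for arbitrary data in time $\mathrm{poly}(1/\epsilon)\cdot(\log(1/\epsilon))^{O(n)}$. It expresses the loss as a count of failed requirements and eliminates the link, leaving linear constraints on $w$. It then samples these constraints in correlated batches.

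**Technical Comparison to Prior Work.** The subspace comes from sliced inverse regression [Li91], used here without its linearity condition and with adversarial labels. Label-conditional moments are used for robust Gaussian learning in [DIKZ25]. A Gaussian version of our trace bound (Lemma 3.2) appears in [HTL23]. The pattern of spectral reduction, search and a matching ETH bound appears in [DKM19] for large-margin halfspaces.

Our fitting procedure builds on sampling methods for learning with errors and for linear programs with violated constraints [KL93, CS89, Cla95, Mat95, GW01]. Applied directly, these would count the link's $\mathrm{poly}(1/\epsilon)$ parameters as dimensions. We avoid this through the batches, whose dyadic form recalls sortedness testers [EKK+00].

The classification problem in our ETH bound combines the reductions of [LY94, HSV95] with the PCP of [BMV25]. For improper learners we use [Dan16]. The new step is to embed these problems in distributions on which every known link is easy.

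## 2 Preliminaries

**Basic Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\mathbb B(W)$ for the ball of radius $W$. For a real number, $z=z_+-z_-$ is the decomposition into positive and negative parts. For a random variable, $\|Z\|_q=(\mathbf E|Z|^q)^{1/q}$.

**Asymptotic Notation.** We assume $W\ge1$ and $\epsilon\le1/100$. Time and sample bounds treat $a,b,K,\gamma,\lambda$ as constants. The symbol $\lesssim$ hides only universal constants, and $\tilde\Theta$ hides factors polylogarithmic in its argument. Upper bounds count arithmetic operations, with eigendecomposition and convex quadratic programming as polynomial-time primitives. Lower bounds use rational inputs, and assume that the output hypothesis can be evaluated within the learner's time bound.

**Organization.** Section 3 proves the structural result, Section 4 gives the learner, and Section 5 proves the lower bounds. Two routine sampling estimates are in the Appendix.

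## 3 Main Structural Result: Alignment Outside a Small Subspace

In this section $y$ takes values in a finite set $Y$. Put $\mu(y)=\mathbf E[x\mid y]$ and
$$\Sigma_t=\mathbf E[xx^\top\mathbf 1\{y\ge t\}],\qquad\Gamma_t=\mathbf E[\mu(y)\mu(y)^\top\mathbf 1\{y\ge t\}].$$

**Algorithm 1 (Subspace).** The input consists of symmetric matrices $\hat\Sigma_t,\hat\Gamma_t$ for $t\in Y$.

1. Find the largest $t\in Y$ with $\hat\Sigma_t\succeq(\lambda/2)I$. If there is none, return $V=\{0\}$.
2. Return the span $V$ of the eigenvectors of $\hat\Sigma_t-\hat\Gamma_t$ with eigenvalue at most $\lambda/4$.

**Proposition 3.1 (Alignment Outside a Small Subspace).** *Suppose that $K_4\le K$, that $w^*\in\mathbb B(W)$ satisfies (1), and that $u^*\in\mathcal U$. Let $\sigma=\|u^*(w^*\cdot x)-y\|_2$. Suppose that $\|\hat\Sigma_t-\Sigma_t\|$ and $\|\hat\Gamma_t-\Gamma_t\|$ are at most $\zeta\le\lambda/8$ for all $t\in Y$. Then, for every $q\ge2$,*
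$$\dim V\le\frac{8K_q^2|Y|^{2/q}}{\lambda},\qquad\mathrm{dist}(w^*,V)\le\frac{20K^2\sigma}{a\gamma\lambda}+\frac{8\zeta W}{\lambda}.$$

The proof has two ingredients: $\Gamma_t$ has small trace, and $\Sigma_t-\Gamma_t$ nearly annihilates $w^*$. Throughout, let $z=w^*\cdot x$, $y^*=u^*(z)$ and $t_*=a\gamma\|w^*\|/2$.

### 3.1 The Label Explains Few Directions

**Lemma 3.2.** *For all $t$ and all $q\ge2$, we have $\mathrm{tr}\,\Gamma_t\le K_q^2|Y|^{2/q}$.*

*Proof.* Consider the values $s$ with $p_s=\Pr[y=s]>0$. Hölder's inequality gives
$$p_s\|\mu(s)\|=\sup_{\|v\|=1}\mathbf E[(v\cdot x)\mathbf 1\{y=s\}]\le K_q\,p_s^{1-1/q}.\tag{2}$$
Thus $\mathrm{tr}\,\Gamma_t\le\sum_sp_s\|\mu(s)\|^2\le K_q^2\sum_sp_s^{1-2/q}$. By concavity, the last sum is at most $|Y|^{2/q}$. ∎

### 3.2 The Label Explains the Target Direction

**Lemma 3.3.** *If $t\ge t_*>0$, then $\|(\Sigma_t-\Gamma_t)w^*\|\le5K^2\sigma/(a\gamma)$.*

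*Proof.* Fix a unit vector $v$, and let $X=v\cdot(x-\mu(y))$ and $A=\{y\ge t\}$. Then $\mathbf E[X\mid y]=0$, $\|X\|_2\le K$ and $\|X\|_4\le2K$. The link $u^*$ is a bijection of $[0,\infty)$; let $f$ be its inverse there. Since $y>0$ on $A$ and $X$ is orthogonal to functions of $y$,
$$v^\top(\Sigma_t-\Gamma_t)w^*=\mathbf E[Xz\mathbf 1_A]=\mathbf E[X(z_+-f(y))\mathbf 1_A]-\mathbf E[Xz_-\mathbf 1_A].$$

On $A$ we have
$$a|z_+-f(y)|\le|u^*(z_+)-y|=|(y^*)_+-y|\le|y^*-y|.$$
So the first term has absolute value at most $K\sigma/a$.

On $A\cap\{z<0\}$ we have $y-y^*\ge t_*$, so this event has probability at most $(\sigma/t_*)^2$. By Hölder's inequality, the second term has absolute value at most
$$\|X\|_4\,\|z\|_4\cdot\frac{\sigma}{t_*}\le\frac{2K^2\|w^*\|\sigma}{t_*}=\frac{4K^2\sigma}{a\gamma}.$$
Adding the two bounds proves the lemma. ∎

### 3.3 Proof of Proposition 3.1

Every unit $v\in V$ has $v^\top\hat\Gamma_tv\ge\lambda/2-\lambda/4$, and hence $v^\top\Gamma_tv\ge\lambda/8$. Since $\Gamma_t\succeq0$, this gives $\mathrm{tr}\,\Gamma_t\ge(\lambda/8)\dim V$. Lemma 3.2 now bounds the dimension.

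If $t_*\le3K^2\sigma/\lambda$, then $\|w^*\|\le6K^2\sigma/(a\gamma\lambda)$ and the distance bound is immediate. Otherwise, consider the event $E=\{z\ge\gamma\|w^*\|,\ y<t_*\}$. On it $y^*\ge2t_*$, so $\Pr[E]\le(\sigma/t_*)^2$. For every unit $v$, Cauchy–Schwarz gives
$$\mathbf E[(v\cdot x)^2\mathbf 1_E]\le K^2\sigma/t_*\le\lambda/3.$$
Together with (1), this yields $\Sigma_{t_*}\succeq(2\lambda/3)I$. The least element of $Y\cap[t_*,\infty)$ therefore exists and passes the test in Step 1. So the chosen $t$ is at least $t_*$.

All eigenvalues of $\hat\Sigma_t-\hat\Gamma_t$ on $V^\perp$ exceed $\lambda/4$. By Lemma 3.3,
$$\frac\lambda4\,\mathrm{dist}(w^*,V)\le\|(\hat\Sigma_t-\hat\Gamma_t)w^*\|\le\frac{5K^2\sigma}{a\gamma}+2\zeta W.\qquad∎$$

## 4 Robust SIM Learning via Dimension Reduction

We first fit a SIM to arbitrary low-dimensional data, and then combine this with Proposition 3.1.

### 4.1 Fitting in Low Dimension

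Fix points $(x^{(i)},y^{(i)})\in\mathbb R^n\times\mathbb R$ for $1\le i\le m$, and let $\hat{\mathcal L}$ be their average loss. Fix $\tau>0$ and put
$$H=\max_i\big(bW\|x^{(i)}\|+|y^{(i)}|\big),\qquad s_0=1+\lfloor H^2/\tau^2\rfloor,\qquad N=2ms_0,\qquad D=1+\lceil\log_2N\rceil.$$

**Proposition 4.1 (Approximation Scheme).** *For $\alpha\in(0,1]$, Algorithm 2 below runs in time $\mathrm{poly}(N,n)\cdot(D/\alpha)^{O(n)}$. With probability at least $0.99$, it returns $\hat w\in\mathbb B(W)$ and $\hat u\in\mathcal U$ with*
$$\hat{\mathcal L}(\hat w;\hat u)\le(1+\alpha)\Big(\min_{w\in\mathbb B(W),\,u\in\mathcal U}\hat{\mathcal L}(w;u)+\tau^2\Big).$$

**Requirements.** Write $z_i=w\cdot x^{(i)}$. For each $i$ and each $s\in\{1,\dots,s_0\}$, create two *requirements*:

- an *upper* requirement $u(z_i)\le h$, with value $h=y^{(i)}+\tau\sqrt s$;
- a *lower* requirement $u(z_i)\ge\ell$, with value $\ell=y^{(i)}-\tau\sqrt s$.

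There are $N$ in total. For $w\in\mathbb B(W)$ and $u\in\mathcal U$, every residual $e$ has $|e|\le H$, and it causes one failure for each positive integer $s<e^2/\tau^2$. So the set $F$ of requirements that $(w,u)$ fails satisfies
$$\tau^2|F|\le m\hat{\mathcal L}(w;u)\le\tau^2(|F|+m).\tag{3}$$

For a set $R$ of requirements, let $P(R)\subseteq\mathbb R^n$ be the polyhedron defined by the following constraints on $w$. Here $(i,h)$ ranges over the upper requirements in $R$, and $(j,\ell)$ over the lower ones.

- (C1) $z_i\le\max(h/a,h/b)$.
- (C2) $z_j\ge\ell/b$, if $\ell>0$.
- (C3) $bz_i-h\le bz_j-\ell$, if $h<\ell$.
- (C4) $az_i-h\le az_j-\ell$, if $0<\ell\le h$.

**Lemma 4.2 (Eliminating the Link).** *Given $w$, some $u\in\mathcal U$ meets all requirements in $R$ if and only if $w\in P(R)$.*

*Proof.* Let $u_0(z)=\min(az,bz)$, which is the pointwise smallest member of $\mathcal U$. Constraint (C1) says that $u_0(z_i)\le h$.

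Suppose that $u$ meets $R$. Then (C1) follows from $u\ge u_0$. Constraints (C2) and (C3) follow from monotonicity, the Lipschitz bound and $u(0)=0$. Constraint (C4) is trivial if $z_i\le z_j$. Otherwise $z_i>z_j>0$, so $a(z_i-z_j)\le u(z_i)-u(z_j)\le h-\ell$.

Conversely, let $w\in P(R)$. For each lower requirement $(j,\ell)\in R$, define
$$g_{j,\ell}(z)=\begin{cases}\ell+u_0(z-z_j),&\ell>0,\\ \ell+b\min(0,z-z_j),&\ell\le0.\end{cases}$$
Let $u$ be the maximum of $u_0$ and these functions. It is non-decreasing and $b$-Lipschitz, and $u(0)=0$ by (C2). On $[0,\infty)$, the functions with $\ell\le0$ lie below $u_0$, and the others have slope at least $a$. Hence $u\in\mathcal U$.

The lower requirements hold because $g_{j,\ell}(z_j)=\ell$. For an upper requirement $(i,h)$, we have $u_0(z_i)\le h$ by (C1). We also have $g_{j,\ell}(z_i)\le h$: by (C3) if $h<\ell$, by (C4) if $0<\ell\le h$, and because $g_{j,\ell}\le\ell\le h$ in the remaining case. ∎

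**Batches.** Sort the requirements by value, placing lower before upper in ties. Make them the leaves of a balanced binary tree with at most $D$ levels, and identify each node $J$ with its set of leaves. A random *batch* $B$ is drawn in two steps.

1. Choose a pair $(J,k)$, where $k\le|J|$ is a power of two ($k=1,2,4,\dots$), with probability $k/Z$.
2. Include each element of $J$ independently with probability $1/k$.

The normalizing constant satisfies $N\le Z\le2ND$. A fixed requirement belongs to $J$ for at most $D^2$ pairs $(J,k)$, so it lies in $B$ with probability at most $D^2/Z$.

**Lemma 4.3 (Batches Detect Violations).** *Fix $w$ and a set $G$ of requirements, and let $\pi(w)=\Pr_B[w\notin P(B\cap G)]$. Then $w\in P(G\setminus X)$ for some set $X$ with $|X|\le24Z\pi(w)$.*

*Proof.* We consider only requirements in $G$, and we assign an integer $A_J$ to each node. For a leaf, let $A_J=1$ if $w$ violates its constraint (C1) or (C2), and in that case put it in $X$. Otherwise let $A_J=0$.

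For an internal node $J$, the constraints between its two children form two complete bipartite families. Constraint (C3) joins every upper requirement on the left to every lower one on the right. Constraint (C4) joins every positive lower requirement on the left to every upper one on the right. Within one family, each requirement has a score, and the constraints say that no upper score exceeds a lower score.

Let $A$ be the largest integer such that the $A$-th largest upper score exceeds the $A$-th smallest lower score, or $0$ if there is none. Removing the $A$ largest upper scores and the $A$ smallest lower scores removes every violation in the family. Moreover, every pair formed from these two removed sets is violated.

Put the removed requirements of both families in $X$, and let $A_J$ be the larger of the two values of $A$. Each pair of leaves is treated at its lowest common ancestor. Hence $w\in P(G\setminus X)$ and $|X|\le4\sum_JA_J$.

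If $A_J\ge1$, take the power of two $k\in(A_J/2,A_J]$. Given $(J,k)$, the batch contains a violation with probability at least $(1-1/e)^2>1/3$. Summing over $J$ gives $\pi(w)\ge\sum_JA_J/(6Z)$. ∎

**Algorithm 2 (Fitting).** For each power of two $r\le384nZ/\alpha$, run $(D/\alpha)^{O(n)}$ trials of the following steps. Return the pair of least empirical loss.

1. Let $R$ be the union of $r$ independent batches.
2. Form $R'$ by keeping each element of $R$ independently with probability $p=\alpha/D^2$.
3. If $P(R')$ meets $\mathbb B(W)$, compute its point $w$ of least norm, and a link in $\mathcal U$ minimizing $\hat{\mathcal L}(w;\cdot)$.

Both computations in Step 3 are convex quadratic programs. The second is problem (P) of [ZWDD24].

*Proof of Proposition 4.1.* Let $(w^\circ,u^\circ)$ minimize $\hat{\mathcal L}$. Let $F$ be the set of requirements it fails, let $G$ be the set of the others, and put $f=|F|+m$.

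For $S\subseteq G$, let $w(S)$ be the least-norm point of $P(S)$. By Lemma 4.2, $w^\circ\in P(S)$, so $w(S)$ exists and lies in $\mathbb B(W)$. By the KKT conditions and Carathéodory's theorem for cones, it is determined by at most $n$ constraints. Thus $S$ has a *core* $S_0\subseteq S$ of size at most $2n$, such that $w(S')=w(S)$ whenever $S_0\subseteq S'\subseteq S$.

Let $r_0=192nZ/(\alpha f)$, which is at least $1$ because $f\le2N\le2Z$. Consider a trial with $r\in[r_0,2r_0]$, and put $\bar w=w(R\cap G)$. We claim that
$$\mathbf E[\pi(\bar w)]\le\frac{2n}{r+1}.$$
To see this, draw $r+1$ batches and intersect each with $G$. At most $2n$ of them suffice to cover a core of their union. If any other batch is left out, the least-norm point is unchanged, so it satisfies the constraints of that batch. The claim follows by exchangeability.

Apply Lemma 4.3 to $\bar w$. We obtain
$$\mathbf E|X|\le\frac{48nZ}{r}\le\frac{\alpha f}{4},\qquad\mathbf E|R\cap F|\le\frac{rfD^2}{Z}\le\frac{384n}{p}.$$
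By Markov's inequality, with probability at least $1/2$ we have both $|X|\le\alpha f$ and $|R\cap F|\le1536n/p$.

Fix such an $R$. The set $R'$ contains a core of $R\cap G$ and avoids $F$ with probability at least
$$p^{2n}(1-p)^{1536n/p}=(D/\alpha)^{-O(n)},$$
where we used $p\le1/4$. In that event Step 3 finds $\bar w$. By Lemma 4.2, some link then meets every requirement outside $F\cup X$. Using both sides of (3), the loss of this trial is at most
$$\frac{\tau^2(|F|+\alpha f+m)}{m}=\frac{(1+\alpha)\tau^2f}{m}\le(1+\alpha)\big(\hat{\mathcal L}(w^\circ;u^\circ)+\tau^2\big).$$
Repeating the trial raises the success probability to $0.99$. ∎

### 4.2 The Learner

Put $\kappa=bK^3/(a\gamma\lambda)$ and $\tau=c_0\sqrt\epsilon/\kappa$, where $c_0$ is a small universal constant. Let $y_{\max}$ be the least multiple of $\tau$ that is at least $(bKW)^2/\tau$. Let $Y=\tau\mathbb Z\cap[-y_{\max},y_{\max}]$, so that $|Y|=O(W^2/\epsilon)$.

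**Algorithm 3 (Learner).**

1. Replace each label $y$ by the nearest $\bar y\in Y$.
2. Estimate the matrices $\Sigma_t,\Gamma_t$ of $(x,\bar y)$ to accuracy $\zeta=(\lambda/8)\min(1,\tau/(bW))$. Run Algorithm 1 to obtain $V$.
3. Project a fresh sample onto $V$ and run Algorithm 2 with $\alpha=1$. If $V=\{0\}$, return $\hat w=0$ with any link.

The two sample sizes are given by Lemmas A.1 and A.2.

**Theorem 4.4 (Main Algorithmic Result).** *Let $\mathcal D$ be $(K,\gamma,\lambda)$-admissible. Algorithm 3 is a $C$-approximate proper learner with $C\lesssim\kappa^2$, and its output has $\|\hat w\|\le W$. It uses $\mathrm{poly}(dW/\epsilon)$ samples and time*
$$\mathrm{poly}(dW/\epsilon)+\exp\Big(O\Big(\inf_{q\ge2}K_q^2\,(W^2/\epsilon)^{2/q}\cdot\log\log(W/\epsilon)\Big)\Big).$$
*For tails of order $\theta$, the exponent is $O(\log^{2/\theta}(W/\epsilon)\log\log(W/\epsilon))$.*

*Proof.* Let $y^*=u^*(w^*\cdot x)$ and $\nu=\sqrt{\mathrm{OPT}}+\tau$. Clipping to $[-y_{\max},y_{\max}]$ is $1$-Lipschitz and moves $y^*$ by at most $(y^*)^2/y_{\max}$. This quantity has $L_2$ norm at most $\tau$, because $\|y^*\|_4\le bKW$. Rounding adds at most $\tau$. Hence
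$$\sigma:=\|\bar y-y^*\|_2\le\sqrt{\mathrm{OPT}}+2\tau\le2\nu.$$

Let $w^\circ$ be the projection of $w^*$ onto $V$. Proposition 3.1 does not require $(w^*,u^*)$ to be optimal, so it applies to $(x,\bar y)$ and gives
$$\|u^*(w^\circ\cdot x)-\bar y\|_2\le\sigma+bK\,\mathrm{dist}(w^*,V)\lesssim\kappa\nu.$$
By Markov's inequality, with probability $0.9$ the empirical loss of $(w^\circ,u^*)$ on the fresh sample is $\lesssim\kappa^2\nu^2$. Proposition 4.1 and Lemma A.2 then give $\|\hat u(\hat w\cdot x)-\bar y\|_2\lesssim\kappa\nu$. Since $\|\bar y-y\|_2\le3\nu$, we obtain
$$\mathcal L(\hat w;\hat u)\lesssim\kappa^2\,\mathrm{OPT}+c_0^2\epsilon.$$
This is the required bound when $c_0$ is small enough.

For the running time, let $n=\dim V$. Proposition 3.1 gives $n=O(K_q^2(W^2/\epsilon)^{2/q})$ for every $q\ge2$. Taking $q=4$ shows that $n$, and hence the size $m$ of the fresh sample, is $\mathrm{poly}(W/\epsilon)$. With probability $0.99$, all projected points have squared norm at most $100mnK^2$; we abort otherwise. So $N=\mathrm{poly}(W/\epsilon)$ and $D=O(\log(W/\epsilon))$. Step 3 therefore takes time
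$$\mathrm{poly}(W/\epsilon)\cdot D^{O(n)}\le\mathrm{poly}(W/\epsilon)+D^{O(n)},$$
by the inequality $st\le s^2+t^2$. For tails of order $\theta$, take $q=\log(W^2/\epsilon)$. The failure probabilities sum to less than $1/3$. ∎

## 5 Lower Bounds via Hidden Classification Problems

Call a marginal *regular* if $K_4\le6$ and (1) holds for **every** vector $w^*$, with $\gamma=1/4$ and $\lambda=2^{-9}$. Such a marginal is admissible with any labels. If its fifth moments are also bounded, then [WZDD23] learns every known link in $\mathcal U$ on it in polynomial time.

Randomized ETH, combined with sparsification [IPZ01], says that 3-SAT with $n_0$ clauses has no randomized $2^{o(n_0)}$-time algorithm.

**Theorem 5.1 (Main Hardness Result).** *Fix $0<a<b$, $C\ge1$ and $W=2$. Let $\theta\in(0,2)$, and let $q_0\ge4$ be an integer.*

1. *Assume randomized ETH. There is a constant $A$ such that no $C$-approximate proper learner for regular marginals with $K_q\le4q^{1/\theta}$ for all $q\ge2$ runs in time*
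$$\mathrm{poly}(d)\cdot\exp\big(\log^{2/\theta}(1/\epsilon)\big/(\log\log(1/\epsilon))^{A}\big).$$
2. *Assume randomized ETH. No $C$-approximate proper learner for regular marginals with $K_{q_0}\le3\sqrt{q_0}$ runs in time $\mathrm{poly}(d)\cdot\exp(\epsilon^{-1/(20q_0)})$.*
3. *For the marginals in part 2, no $C$-approximate SQ learner, proper or not, uses $\mathrm{poly}(d/\epsilon)$ queries of tolerance $1/\mathrm{poly}(d/\epsilon)$.*

*Parts 1 and 2 hold even if the learner may return any vector and any monotone link.*

### 5.1 The Embedding

Let $Q$ be a distribution of pairs $(\xi,\omega)$, with $\xi$ in the unit ball of $\mathbb R^{d-1}$ and $\omega\in\{0,1\}$. For $\beta\in(0,1]$, define its optimal margin error by
$$\mathrm{opt}_\beta(Q)=\min_{\|v\|\le1}\Big(\Pr[\omega=0,\ v\cdot\xi>0]+\Pr[\omega=1,\ v\cdot\xi<\beta]\Big).$$

Let $d^6\le M\le e^{d/4}$. Draw independent $g^{(1)},\dots,g^{(M)}\sim\mathcal N(0,I_d)$, and round each to a rational point $x^{(j)}$ within distance $M^{-4}$. Fix a rational $c\in(a,b)$, and put $\delta=M^{-4}$ and $\Delta=c\beta\delta$. Let $\mathcal D_Q$ be the equal mixture of two components:

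- $(x,y)=(x^{(j)},\,cx^{(j)}_1)$, with $j$ uniform;
- $(x,y)=((-1,\xi),\,-c+\Delta\omega)$, with $(\xi,\omega)\sim Q$.

**Lemma 5.2 (Embedding).** *With probability $1-o(1)$ over the points, as $d\to\infty$, the following hold for all $Q$ and $\beta$.*

1. *The marginal of $\mathcal D_Q$ is regular, and $K_q\le2\sqrt q+2\sqrt d\,M^{-1/(3q)}$ for all $q\ge2$.*
2. *$\mathrm{OPT}\le(\Delta^2/2)\,\mathrm{opt}_\beta(Q)$.*
3. *If a hypothesis $\phi$ has loss $L$, then the classifier $\chi(\xi)=\mathbf 1\{\phi(-1,\xi)>-c+\Delta/2\}$ has error at most $8L/\Delta^2$ on $Q$. If $\phi$ is a SIM with a monotone link, then $\chi^{-1}(0)$ is convex.*

*Proof.* We use three events, each of probability $1-o(1)$.

- All $\|g^{(j)}\|\le2\sqrt d$. For each point this fails with probability at most $e^{-d/2}$.
- The numbers $0,-1,x_1^{(1)},\dots,x_1^{(M)}$ are at least $M^{-3}$ apart. For each pair this fails with probability $O(M^{-3})$.
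- For all sets $\{|v\cdot g|>r\}$ and $\{|v\cdot g|\ge\frac12,\ w\cdot g\ge\frac12\}$, the empirical and Gaussian measures differ by at most $M^{-1/3}$. These sets have VC dimension $O(d)$, so the expected largest difference is $O(\sqrt{d/M})=o(M^{-1/3})$.

*Part 1.* Integrating the tail bound over $0\le r\le2\sqrt d$ gives, for every unit $v$,
$$\frac1M\sum_j|v\cdot g^{(j)}|^q\le q^{q/2}+(2\sqrt d)^qM^{-1/3}.$$
Rounding changes $L_q$ norms by at most $M^{-4}$, and points in the second component have norm at most $\sqrt2$. This proves the bound on $K_q$. Since $M\ge d^6$, it gives $K_4\le6$.

For unit $v$ and $w$, Gaussian symmetry gives
$$\Pr\big[|v\cdot g|\ge\tfrac12,\ w\cdot g\ge\tfrac12\big]\ge\tfrac12\big(1-2/\sqrt{2\pi}\big)>0.1.$$
So at least $M/16$ rounded points have $|v\cdot x|\ge1/4$ and $w\cdot x\ge1/4$. This proves (1) with $\gamma=1/4$ and $\lambda=\frac12\cdot\frac1{16}\cdot\frac1{16}$.

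*Part 2.* Let $v$ attain $\mathrm{opt}_\beta(Q)$, and put $w=(1,\delta v)\in\mathbb B(2)$. Let $u$ be the piecewise linear function through the knots $(0,0)$, the knots $(w\cdot x^{(j)},\,cx_1^{(j)})$, and the four knots
$$(-1-\delta,-c),\quad(-1,-c),\quad(-1+\beta\delta,-c+\Delta),\quad(-1+\delta,-c+\Delta).$$
Extend it with slope $c$ beyond the extreme knots.

Each knot is within $O(\delta\sqrt d)=o(M^{-3})$ of a point $(t,ct)$, where $t$ is one of the separated numbers above. Slopes between knots belonging to different $t$ are thus $c+o(1)$, which lies in $[a,b]$. The three slopes near $-1$ are $0,c,0$, and these are allowed on the negative half-line. So $u\in\mathcal U$.

The pair $(w,u)$ has no loss on the first component. On the second, its residual is at most $\Delta$ and is nonzero only on margin errors of $v$.

*Part 3.* A misclassified point has residual at least $\Delta/2$, and the second component has mass $1/2$. Sublevel sets of a SIM with a monotone link are convex. ∎

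Put $C'=4(C+1)$. Parts 2 and 3 of the lemma give the following consequence.

> **(★)** If $\mathrm{opt}_\beta(Q)\le\eta_0$, then running a $C$-approximate learner on $\mathcal D_Q$ with $\epsilon=\Delta^2\eta_0/2$ yields a classifier of error at most $C'\eta_0$, with probability at least $2/3-o(1)$.

### 5.2 Proof of Theorem 5.1

A Label Cover instance consists of a bipartite graph, an alphabet $\mathcal A$, and a map $\pi_e:\mathcal A\to\mathcal A$ for each edge $e=(p,p')$. A labeling satisfies $e$ if $\pi_e$ sends the label of $p$ to the label of $p'$. Using one alphabet for both sides loses nothing, since alphabets can be padded.

**Fact 5.3 ([BMV25, Theorem 1.2]).** *For every $\rho>0$, there is a polynomial-time reduction from 3-SAT of size $n_0$ to Label Cover of size $n_0(\log n_0)^{O_\rho(1)}$, with $|\mathcal A|=O_\rho(1)$. Satisfiable formulas give fully satisfiable instances. For unsatisfiable formulas, no labeling satisfies more than a $\rho$ fraction of the edges.*

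**Fact 5.4 ([Dan16, Theorem 1.5]).** *Fix $\eta_0>0$. Consider distributions of $(z,\ell)\in\{\pm1\}^n\times\{\pm1\}$ for which some $v$ with $\sum_i|v_i|\le\mathrm{poly}(n)$ has $\Pr[\ell\,(v\cdot z)\le1]\le\eta_0$. No SQ algorithm with polynomially many queries of inverse polynomial tolerance finds a classifier of error at most $1/4$ on all of them.*

**The classification instance.** For parts 1 and 2, apply Fact 5.3 with $\rho<1/(32C'^2)$. Take $d=\lceil n_0\log^{A_0}n_0\rceil$, with the constant $A_0$ large enough that each pair (vertex, symbol) has its own coordinate in $\mathbb R^{d-1}$. Put
$$s=2|\mathcal A|,\qquad\eta=\frac{2^{-|\mathcal A|}}{8C'},\qquad\eta_0=\frac{\eta}{|\mathcal A|},\qquad\beta=\frac1{sd}.$$
For an edge $e=(p,p')$ and a set $S\subseteq\mathcal A$, let
$$T(e,S)=\{(p,i):\pi_e(i)\in S\}\cup\{(p',i):i\notin S\}.$$
This set has at most $s$ elements. To sample from $Q$, choose a uniform edge $e$ and output:

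- with probability $1/2$, the pair $(\mathbf 1_{T(e,S)}/s,\ 1)$ for a uniform $S\subseteq\mathcal A$;
- with probability $\eta$, the basis vector of a uniform endpoint of $e$ and a uniform symbol, with label $0$;
- otherwise, the pair $(0,0)$.

**Completeness.** A labeling that satisfies every edge meets every set $T(e,S)$. Let $v$ be its indicator vector divided by $d$. The only margin errors of $v$ are the basis vectors of its own labels. Hence $\mathrm{opt}_\beta(Q)\le\eta/|\mathcal A|=\eta_0$.

**Soundness.** Suppose that $\chi^{-1}(0)$ is convex and that $\chi$ has error at most $C'\eta_0\le2^{-|\mathcal A|}/8$. We show that the formula is satisfiable.

First, $\chi(0)=0$, because $(0,0)$ has mass above $1/4$. Let $L_p$ be the set of symbols $i$ such that $\chi=1$ on the basis vector of $(p,i)$. The error on basis vectors is $\eta\,\mathbf E_e[|L_p|+|L_{p'}|]/(2|\mathcal A|)$, so $\mathbf E_e[|L_p|+|L_{p'}|]\le2C'$. Thus at most a quarter of the edges have $|L_p|+|L_{p'}|>8C'$.

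Next, suppose that an edge $e$ has $\pi_e(L_p)\cap L_{p'}=\emptyset$. Then $\chi$ vanishes on every basis vector in $T(e,L_{p'})$. By convexity it vanishes on $\mathbf 1_{T(e,L_{p'})}/s$, which has label $1$. Given $e$, this example has probability at least $2^{-|\mathcal A|}/2$. So at most a quarter of the edges are of this kind.

At least half of the edges therefore have a consistent pair of listed symbols and satisfy $|L_p||L_{p'}|\le16C'^2$. Choose a uniform label from each nonempty list. In expectation, this satisfies at least a fraction $1/(32C'^2)>\rho$ of the edges. Hence the formula is satisfiable.

**Parts 1 and 2.** By (★), we can decide 3-SAT by running the learner on $\mathcal D_Q$ and accepting if $\chi$ has error at most $C'\eta_0$. This error can be computed exactly, since $Q$ has polynomial support. We have $\epsilon=\Theta(M^{-8}d^{-2})$, and the simulation costs a factor of $\mathrm{poly}(M)$.

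For part 1, take $M=\lceil\exp(3t/\theta)\rceil$ with $t=d^{\theta/2}$. Then
$$\sqrt d\,M^{-1/(3q)}\le(te^{-t/q})^{1/\theta}\le q^{1/\theta},$$
so $K_q\le4q^{1/\theta}$. Also $\log(1/\epsilon)=\Theta(d^{\theta/2})$. With $A=A_0+1$, the total time would be $\exp(O(d/\log^{A}d))=2^{o(n_0)}$, contradicting randomized ETH.

For part 2, take $M=d^{2q_0}$. Then $K_{q_0}\le2\sqrt{q_0}+2\le3\sqrt{q_0}$ and $\epsilon=\Theta(d^{-16q_0-2})$. The total time would be $\exp(O(d^{0.9}))=2^{o(n_0)}$.

**Part 3.** Apply Fact 5.4 with $\eta_0=1/(4C')$. Put $d=n+1$, $\xi=z/n$, $\omega=(1+\ell)/2$ and $M=d^{2q_0}$. Then $\mathrm{opt}_\beta(Q)\le\eta_0$ for some $\beta=1/\mathrm{poly}(n)$, so (★) uses $\epsilon=1/\mathrm{poly}(n)$.

The first component of $\mathcal D_Q$ is known to the reduction. Each query to $\mathcal D_Q$ can therefore be answered with one query to $Q$. An efficient SQ learner would give a classifier of error at most $1/4$, contradicting Fact 5.4. ∎

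## 6 Conclusion

Under the assumptions that suffice for known links, an unknown link can hide a problem in $\log^{2/\theta}(1/\epsilon)$ variables, and no more. In particular, assuming randomized ETH, the density assumptions of [ZWDD24] cannot be replaced by those of [WZDD23] while keeping polynomial time, even with sub-exponential tails.

Two cases remain open. For sub-Gaussian marginals, our exponent exceeds that of polynomial time by a factor of $\log\log(1/\epsilon)$, and we prove no superpolynomial lower bound. For improper learners, our lower bound covers polynomial tails only.

## Appendix A: Omitted Proofs from Section 4

**Lemma A.1 (Estimating the Matrices).** *Suppose that $K_4\le K$ and $y\in Y$. With $\mathrm{poly}(d,|Y|,1/\zeta)$ samples and time, all $\Sigma_t$ and $\Gamma_t$ can be estimated to operator norm $\zeta$ with probability at least $0.99$.*

*Proof.* Let $p_s=\Pr[y=s]$ and $m_s=\mathbf E[x\mathbf 1\{y=s\}]$. Then $\Gamma_t=\sum_{s\ge t}m_sm_s^\top/p_s$, where terms with $p_s=0$ are omitted. By (2), $\|m_s\|^2\le K^2p_s^{3/2}$.

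Put $\rho=(\zeta/(K^2|Y|))^2$ and replace each denominator by $p_s+\rho$. Each term changes by at most
$$\frac{K^2\sqrt{p_s}\,\rho}{p_s+\rho}\le\frac{K^2\sqrt\rho}{2},$$
so $\Gamma_t$ changes by at most $\zeta/2$. The map $(m,p)\mapsto mm^\top/(p+\rho)$ is $O(\rho^{-2})$-Lipschitz on $\{\|m\|\le2K,\ p\ge0\}$.

It therefore suffices to estimate each $p_s$, and each entry of $m_s$ and $\Sigma_t$, to inverse polynomial accuracy. These are means of variables with variance at most $K^4$. Chebyshev's inequality and a union bound complete the proof. ∎

**Lemma A.2 (Uniform Convergence).** *Suppose that $x\in\mathbb R^n$ has $K_4\le K$ and that $|y|\le y_{\max}$. With $m=\mathrm{poly}(n,W,y_{\max},1/\tau)$ samples, with probability at least $0.99$, all $w\in\mathbb B(W)$ and $u\in\mathcal U$ satisfy $\mathcal L(w;u)\le\hat{\mathcal L}(w;u)+\tau^2$.*

*Proof.* Every loss is at most $(bW\|x\|+y_{\max})^2$, and $\mathbf E\|x\|^4\le n^2K^4$. So for a polynomially large $R$, the region $\|x\|>R$ contributes at most
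$$R^{-2}\,\mathbf E\big[(bW\|x\|+y_{\max})^2\|x\|^2\big]\le\tau^2/2$$
to every population loss.

Multiply the losses by $\mathbf 1\{\|x\|\le R\}$. The truncated losses are polynomially bounded. They have a $\tau^2/8$-cover in the supremum norm whose size has polynomial logarithm. To build it, combine a net of $\mathbb B(W)$ with a grid approximation of the $b$-Lipschitz links on $[-WR,WR]$.

By Hoeffding's inequality and a union bound, all truncated empirical and population losses differ by at most $\tau^2/2$. Truncation only decreases the empirical loss, which proves the claim. ∎
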